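\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\est}{\tilde{\theta}^{n}_{p,r}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Concentration of structured binary embeddings by a change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary embeddings that take the signs of a structured Gaussian projection, and give a short proof of the angle concentration theorem of Choromanska et al.\ for general $\Psi$-regular matrices. The proof has two steps. The bounded differences inequality shows that the projections of a pair of points, written in an orthonormal basis, have covariance close to the identity. The Cauchy--Schwarz inequality then transfers the tail bound for independent projections to the structured ones. No graph coloring, orthogonalization or analysis of flipped bits is needed. The resulting bound has twice the original exponent, depends on neither the angle nor the chromatic number, and holds from an explicit dimension on. The original statement omits a union bound over pairs of points. We prove it for each pair, for all pairs with that union bound, and exactly as printed once the hash has $4\epsilon^{-2}\log N$ bits.
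\end{abstract}

\section{Introduction}

A binary embedding replaces vectors in $\RR^n$ by strings of $k$ bits from which angles can be estimated. If the bits are signs of independent Gaussian projections, the normalized Hamming distance is an average of independent indicators. It then deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2\epsilon^2k}$. Structured projections, such as circulant or Toeplitz ones, are cheaper to store and apply, but their rows share Gaussian variables and the bits become dependent.

The main theorem of \citet[Theorem 4.1]{source} states that exponential concentration survives for the whole family of $\Psi$-regular matrices, provided the data is first multiplied by random signs and a Hadamard matrix. Its proof builds a second hash with independent bits and counts the positions where the two hashes disagree. Since the sign function is discontinuous, this requires control of the projections that land near a decision boundary.

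We compare the distributions of the projections instead. If a Gaussian vector has covariance close to the identity, then the probability of \emph{any} event is at most a constant times the square root of its probability under the standard Gaussian law. The shape of the event is irrelevant. The square root is affordable, because it turns $e^{-2\epsilon^2k}$ into $e^{-\epsilon^2k}$, while the theorem asks only for $e^{-\epsilon^2k/2}$. The covariance itself is controlled by checking the effect of flipping one random sign. The only result quoted in the proof is the bounded differences inequality.

Section~\ref{sec:rel} reviews earlier proofs and Section~\ref{sec:hash} defines the model. The results are stated in Section~\ref{sec:the}, where we also deduce the original theorem, and Section~\ref{sec:con} concludes. The Supplement proves the main theorem and, separately, the companion variance bound for hashing without the Hadamard matrix.

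\section{Related work}
\label{sec:rel}

Estimating angles by random hyperplanes goes back to \citet{gw} and \citet{charikar}. Flattening vectors by a randomized Hadamard transform is due to \citet{ac}. The closest work is \citet{source}, from which we take the model, the reduction to the plane spanned by two points, and the plan of showing that flat vectors give almost uncorrelated projections. That paper continues by coloring a dependency graph, applying a concentration inequality to each color class, running Gram--Schmidt on $2k$ vectors, bounding the probability of boundary events, and combining these through a coupling lemma. Chromatic numbers also govern the extensions of \citet{cs} and \citet{cf}.

For circulant matrices, \citet{yu} and \citet{oymak} prove tail bounds by splitting the shifted vectors into orthogonal parts and small errors. The latter also uses the Hanson--Wright inequality and estimates for random submatrices. Our bound on a single covariance extends Lemma 7 in the arXiv version of \citet{yu}, which treats cyclic shifts. \citet{kim} study the optimal number of bits for circulant embeddings, and \citet{ds} bound the variance by $O(1/k+1/\sqrt n)$ for randomly sampled circulant rows.

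Comparing structured projections with independent ones is a familiar theme. \citet{spinners} use a multivariate Berry--Esseen theorem, which also covers discrete matrices, and obtain an additive error on unions of convex sets. \citet{kn} bring the covariance close to the identity by a random permutation and a matrix Bernstein argument, for an asymmetric one-bit estimator. \citet{msw} analyze Fastfood through the principle that Gaussian projections on well-spread directions concentrate like independent variables.

Our two tools are classical. The first is the inequality of \citet{mcd}. The second is the likelihood ratio second moment argument from hypothesis testing \citep{tsybakov}, also known as probability preservation for the R\'enyi divergence \citep{bai}. The contribution here is the observation that these two suffice for every $\Psi$-regular matrix.

\section{Hashing mechanism}
\label{sec:hash}

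The definitions in this section are those of \citet{source}. Throughout, $n\ge2$ and $k\le n\le t$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Structured matrices}

\begin{definition}
Let $g\sim\mathcal N(0,I_t)$. A $k\times n$ matrix $\cP$ is $\Psi$-regular if $\cP_{ij}=\sum_{l\in S_{ij}}g_l$ for fixed sets $S_{ij}\subseteq\{1,\dots,t\}$ such that
\begin{itemize}
\item the sets $S_{i1},\dots,S_{in}$ of row $i$ are pairwise disjoint and have a common size $m_i\ge1$,
\item $\sum_{j=1}^n|S_{ij}\cap S_{i'j}|\le\Psi$ whenever $i\ne i'$.
\end{itemize}
\end{definition}

The Toeplitz matrix $\cP_{ij}=g_{j-i+k}$ and its circulant analogue are examples with $\Psi=0$.

\subsection{Hashing methods}

Let $\cH$ be an orthogonal $n\times n$ matrix with entries $\pm1/\sqrt n$. Let $\cR$ and $\cD$ be diagonal matrices of uniform random signs, with all signs and $g$ independent. The \emph{extended} hash is $h(x)=\sign(\cP\cD\cH\cR x)$ and the \emph{short} hash is $h(x)=\sign(\cP\cD x)$, where $\sign(0)=1$. For nonzero vectors $p,r$ at angle $\theta_{p,r}$, the estimator of $\theta_{p,r}/\pi$ is
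\[
\est=\frac1{2k}\|h(p)-h(r)\|_1 .
\]

\section{Theoretical results}
\label{sec:the}

\subsection{Unbiasedness of the estimator}

Fix $p,r$ and put $\theta=\theta_{p,r}$. After rescaling, $p=u^1$ and $r=u^1\cos\theta+u^2\sin\theta$ for some orthonormal $u^1,u^2$. For $\alpha=1,2$ let $x^\alpha=\cH\cR u^\alpha$ in the extended model and $x^\alpha=u^\alpha$ in the short one. In both cases $x^1,x^2$ are orthonormal.

Let $A_i$ be the $n\times t$ matrix whose $j$th row is the indicator vector of $S_{ij}$ divided by $\sqrt{m_i}$. Then $A_iA_i^\top=I_n$, and row $i$ of $\cP$ is $\sqrt{m_i}\,(A_ig)^\top$. Define $W=(W_1,\dots,W_k)\in(\RR^2)^k$ by $W_{i\alpha}=\langle A_ig,\cD x^\alpha\rangle$. Then
\begin{equation}
\label{eq:est}
\est=\frac1k\sum_{i=1}^kF(W_i),\qquad
F(w)=\mathbf 1\{\sign(w_1)\ne\sign(w_1\cos\theta+w_2\sin\theta)\}.
\end{equation}

\begin{lemma}
\label{lem:mean}
Given $\cR$ and $\cD$, the vector $W$ has law $\mathcal N(0,I_{2k}+\Delta)$, where the diagonal $2\times2$ blocks of $\Delta$ vanish and
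\begin{equation}
\label{eq:cov}
\Delta_{i\alpha,i'\beta}=(\cD x^\alpha)^\top A_iA_{i'}^\top(\cD x^\beta)\qquad(i\ne i').
\end{equation}
In particular each $W_i$ is standard Gaussian and $F(W_i)$ has mean $\theta/\pi$.
\end{lemma}

\begin{proof}
The vector $W$ is linear in $g$, and its covariances are given by the right side of \eqref{eq:cov} for all $i,i'$. For $i=i'$ this equals $\langle x^\alpha,x^\beta\rangle$. Up to a null set, $F$ is the indicator of two opposite sectors of angle $\theta$, and the direction of $W_i$ is uniform.
\end{proof}

\subsection{The overlap matrices}

By \eqref{eq:cov}, the dependence between rows $i\ne i'$ is described by the \emph{overlap matrix} $B=A_iA_{i'}^\top$, with entries $B_{jl}=|S_{ij}\cap S_{i'l}|/\sqrt{m_im_{i'}}$. Since $\|A_i\|=\|A_{i'}\|=1$, we have
\begin{equation}
\label{eq:B}
B_{jl}\ge0,\qquad\|B\|\le1,\qquad\tr B\le\Psi .
\end{equation}
These three facts take the place of the chromatic number.

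\subsection{Concentration inequalities for structured hashing}

The argument for the extended model runs as follows.
\begin{itemize}
\item The vectors $x^1,x^2$ are flat with high probability. By \eqref{eq:B}, flipping one sign of $\cD$ then has little effect on \eqref{eq:cov}, so $\Delta$ is small.
\item When $\Delta$ is small, the density of $W$ relative to the standard Gaussian law has bounded second moment. Events that are rare for independent rows therefore stay rare.
\end{itemize}

\begin{theorem}
\label{thm:main}
In the extended $\Psi$-regular model with $\Psi\le\sqrt n$, all nonzero $p,r$ and all $\epsilon>0$ satisfy
\begin{equation}
\label{eq:main}
\PP\left(\left|\est-\frac{\theta_{p,r}}\pi\right|>\epsilon\right)\le\frac32\,e^{-\epsilon^2k}+4n^2e^{-\sqrt n/(32k)} .
\end{equation}
If $n\ge(32k)^4$, this probability is at most $2e^{-\epsilon^2k}$.
\end{theorem}

For instance, $k=\lceil\epsilon^{-2}\log(N^2/\delta)\rceil$ bits give error at most $\epsilon$ on all pairs of $N$ points with probability at least $1-\delta$, as soon as $\sqrt n\ge32k\log(8n^2N^2/\delta)$.

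We now recover Theorem 4.1 of \citet{source}. It concerns a dataset of $N\ge2$ points, a positive function $f$, a positive parameter $a=o_n(1)$ and a chromatic number $\chi(\cP)\ge0$, whose definition we do not need. Put
\begin{align*}
\Gamma&=4\binom N2e^{-f^2(n)/2}+4\chi(\cP)\binom k2e^{-2a^2t/f^4(t)},\qquad
\mu=\frac8{\theta_{p,r}}\left(\sqrt a\,\chi(\cP)+\Psi\frac{f^2(n)}{\sqrt n}\right),\\
\Lambda&=\frac1\pi\sum_{j=\lfloor\epsilon k/2\rfloor}^k\frac1{\sqrt j}\left(\frac{ke}j\right)^j\mu^j(1-\mu)^{k-j}+2e^{-\epsilon^2k/2}.
\end{align*}
An infinite summand with $j=0$ may be dropped, which only strengthens the claim. The theorem bounds the probability of error at most $\epsilon$ from below by $(1-\Gamma)(1-\Lambda)$, for $n$ large enough. The threshold on $n$ depends on $k$, since the original proof uses it to absorb an unspecified Gram--Schmidt factor $\sigma(k)$. The quantities $\Gamma$ and $\mu$ stand for probabilities, so the statement is meant for $\Gamma\le1$ and $\mu\le1$; the original coupling lemma in fact assumes $\mu<1/2$.

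\begin{corollary}
\label{cor:source}
Consider the extended model with any $\Psi$ and with $n\ge(32k)^4$. Let $p,r$ be points of the dataset, and let $a,\epsilon>0$ and $f>0$ be arbitrary subject to $\Gamma\le1$ and $\mu\le1$.
\begin{enumerate}
\item[(i)] The pair $p,r$ has error at most $\epsilon$ with probability at least $(1-\Gamma)(1-\Lambda)$.
\item[(ii)] All pairs simultaneously have error at most $\epsilon$ with probability at least $(1-\Gamma)\bigl(1-\binom N2\Lambda\bigr)$.
\item[(iii)] If $k\ge4\epsilon^{-2}\log N$, the probability in (ii) is at least $(1-\Gamma)(1-\Lambda)$.
\end{enumerate}
\end{corollary}

\begin{proof}
From $\Gamma\le1$ we get $f(n)\ge1$. Then $\mu\le1$ gives $\Psi\le\pi\sqrt n/8$, so Theorem~\ref{thm:main} applies. It also gives $\Lambda\ge2e^{-\epsilon^2k/2}$. Hence every pair fails with probability at most $2e^{-\epsilon^2k}\le e^{-\epsilon^2k/2}\Lambda$. This proves (i), and a union bound proves (ii) and (iii), all without the factor $1-\Gamma$. A lower bound on a probability remains valid when multiplied by a number in $[0,1]$.
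\end{proof}

\begin{remark}
The original theorem is printed with the bound of (i) for the event in (ii), although $\Lambda$ refers to one pair and the proof treats one fixed pair. Without a restriction such as the one in (iii), that reading is false. Take $k=32$, $\epsilon=1/4$ and $N=2^{32}+1$ orthonormal points. Two of them always share a hash, so some pair always has error $1/2$. Yet for circulant $\cP$, where $t=n$, $\Psi=0$ and $\chi(\cP)\le3$, the choices $a=n^{-1/3}$ and $f(n)=\log n$ give $(1-\Gamma)(1-\Lambda)\to1-2/e>0$.
\end{remark}

For completeness we also treat the short model. Nothing above depends on the next result.

\begin{theorem}
\label{thm:short}
In the short model with Toeplitz $\cP$, all nonzero $p,r$ satisfy $\Var(\est)\le5v/k$, where $v=\theta_{p,r}(\pi-\theta_{p,r})/\pi^2$.
\end{theorem}

For $k\ge2$ we have $4v/k\le1/k\le(\log k/k^2)^{1/3}$, and for $k=1$ the variance equals $v$. So Theorem~\ref{thm:short} implies the bound $v/k+(\log k/k^2)^{1/3}$ of \citet[Theorem 4.2]{source}. The tail estimate stated there follows by Chebyshev's inequality.

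\section{Conclusions}
\label{sec:con}

Concentration for $\Psi$-regular hashing follows from three elementary properties of the overlap matrices and one Gaussian integral. The proof uses the sign function only to identify the mean and to keep the summands bounded. The bound \eqref{eq:main} is informative for $k$ up to a small multiple of $\sqrt n/\log n$. We make no claim about exponential tails for longer hashes.

\clearpage
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proof of Theorem \ref{thm:main}}

We use the bounded differences inequality \citep{mcd} in the following form. Let $Q$ be a function of finitely many independent random variables, and suppose that changing the $j$th variable alone changes $Q$ by at most $2c_j$. Then, with $c=(c_j)_j$,
\begin{equation}
\label{eq:mcd}
\PP(|Q-\EE Q|>s)\le2e^{-s^2/(2\|c\|^2)}\qquad(s>0).
\end{equation}

\begin{lemma}
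\label{lem:cov}
In the extended model with $\Psi\le\sqrt n$, we have $\PP(\|\Delta\|_F>3/8)\le4n^2e^{-\tau}$, where $\tau=\sqrt n/(32k)$.
\end{lemma}

\begin{proof}
Put $\rho=(16k\sqrt n)^{-1/2}$. As a function of the signs in $\cR$, each coordinate of $x^\alpha=\cH\cR u^\alpha$ has mean zero and satisfies the hypothesis of \eqref{eq:mcd} with $c_j=|u^\alpha_j|/\sqrt n$. So it exceeds $\rho$ in absolute value with probability at most $2e^{-n\rho^2/2}=2e^{-\tau}$.

Fix $\cR$ for which all $2n$ coordinates lie in $[-\rho,\rho]$, and let $d_1,\dots,d_n$ be the signs in $\cD$. An entry \eqref{eq:cov} has the form
\[
Q=\sum_{j,l}B_{jl}\,x_jy_l\,d_jd_l ,
\]
where $x,y\in\{x^1,x^2\}$ and $B$ satisfies \eqref{eq:B}. Its mean obeys
\[
|\EE Q|=\Bigl|\sum_jB_{jj}x_jy_j\Bigr|\le\Psi\rho^2\le\frac1{16k}.
\]
Flipping $d_j$ affects only the terms in row $j$ and column $j$. Thus it changes $Q$ by at most $2c_j$, where, with absolute values taken entrywise,
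\[
c=\rho\,\bigl(B|y|+B^\top|x|\bigr),\qquad\|c\|\le2\rho .
\]
Apply \eqref{eq:mcd} with $s=1/(8k)$. We get $|Q|\le3/(16k)$, except with probability at most $2e^{-s^2/(8\rho^2)}=2e^{-\tau}$.

By symmetry of $\Delta$ there are $2k(k-1)$ entries to control. In total we have excluded $2n+2k(k-1)\le2n^2$ events, each of probability at most $2e^{-\tau}$. Outside them, $\|\Delta\|_F\le2k\cdot3/(16k)=3/8$.
\end{proof}

The second lemma is the change of measure.

\begin{lemma}
\label{lem:compare}
Let $\Delta$ be a fixed symmetric matrix with $\|\Delta\|_F<1$. If $W\sim\mathcal N(0,I+\Delta)$ and $Z\sim\mathcal N(0,I)$, then every Borel set $T$ satisfies
\[
\PP(W\in T)^2\le\frac{\PP(Z\in T)}{\sqrt{1-\|\Delta\|_F^2}} .
\]
\end{lemma}

\begin{proof}
After an orthogonal change of coordinates, $\Delta$ is diagonal with entries $\lambda_j\in(-1,1)$. The density of $W$ divided by that of $Z$ is
\[
L(z)=\prod_j(1+\lambda_j)^{-1/2}\exp\left(\frac{\lambda_jz_j^2}{2(1+\lambda_j)}\right).
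\]
Since $\EE e^{bZ_j^2}=(1-2b)^{-1/2}$ for $b<1/2$,
\[
\EE L(Z)^2=\prod_j(1-\lambda_j^2)^{-1/2}\le\Bigl(1-\sum_j\lambda_j^2\Bigr)^{-1/2}.
\]
Now apply the Cauchy--Schwarz inequality to $\PP(W\in T)=\EE[L(Z)\mathbf 1_T(Z)]$.
\end{proof}

To prove the theorem, let $T$ be the set of $w\in(\RR^2)^k$ with $|\frac1k\sum_iF(w_i)-\theta/\pi|>\epsilon$. For standard Gaussian $Z$, the $F(Z_i)$ are independent indicators of mean $\theta/\pi$. So \eqref{eq:mcd} with $c_i=1/(2k)$ gives $\PP(Z\in T)\le2e^{-2\epsilon^2k}$. Whenever $\|\Delta\|_F\le3/8$, Lemmas~\ref{lem:mean} and~\ref{lem:compare} yield
\[
\PP(W\in T\mid\cR,\cD)^2\le\frac8{\sqrt{55}}\cdot2e^{-2\epsilon^2k}\le\frac94\,e^{-2\epsilon^2k}.
\]
Together with \eqref{eq:est} and Lemma~\ref{lem:cov}, this proves \eqref{eq:main}.

For the last assertion we may assume $\epsilon\le1$, since otherwise $T$ is empty. Let $m=n^{1/4}\ge32k$. Then
\[
\tau\ge m\ge\frac m{32}+8\log m+\log8\ge k+\log(8n^2),
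\]
where the middle inequality holds at $m=32$ and its slack increases from there. Hence $4n^2e^{-\tau}\le\frac12e^{-k}\le\frac12e^{-\epsilon^2k}$. \qed

\section{Proof of Theorem \ref{thm:short}}

The function $F$ in \eqref{eq:est} is even almost everywhere. For such functions there is a standard covariance bound (compare \citealp[Lemma 1]{arcones}), whose proof we include.

\begin{lemma}
\label{lem:even}
Let $U,V$ be jointly Gaussian vectors, each standard in $\RR^2$, and let $C=\EE UV^\top$. Then $|\Cov(F(U),F(V))|\le v\|C\|^2$.
\end{lemma}

\begin{proof}
By the singular value decomposition, there are orthogonal images $U',V'$ of $U,V$ with cross-covariance $\mathrm{diag}(\sigma_1,\sigma_2)$, where $0\le\sigma_1,\sigma_2\le\|C\|\le1$. Expand $F(U)-\theta/\pi$ in products of orthonormal Hermite polynomials of $U'_1,U'_2$, with coefficients $b_{jl}$. Expand $F(V)-\theta/\pi$ in the same way in $V'_1,V'_2$, with coefficients $b'_{jl}$. The squares of each family sum to $v$. The coefficients with $j+l\le1$ vanish, because both functions are centered and even.

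For standard Gaussians with correlation $\sigma$, the orthonormal Hermite polynomials of degrees $j$ and $j'$ have inner product $\sigma^j\mathbf 1\{j=j'\}$. As $(U'_1,V'_1)$ and $(U'_2,V'_2)$ are independent, the covariance equals $\sum_{j+l\ge2}\sigma_1^j\sigma_2^l\,b_{jl}b'_{jl}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

For Toeplitz $\cP$ and $s=i'-i\ne0$, formula \eqref{eq:cov} reads $\Delta_{i\alpha,i'\beta}=\sum_jd_jd_{j+s}x^\alpha_jx^\beta_{j+s}$, where $j$ and $j+s$ lie in $\{1,\dots,n\}$. For fixed $s$, the products $d_jd_{j+s}$ are orthonormal random variables. Hence, for all $i,\alpha,\beta$,
\[
\sum_{i'\ne i}\EE\Delta_{i\alpha,i'\beta}^2\le\sum_{j,l}(x^\alpha_j)^2(x^\beta_l)^2=1 ,
\]
and so $\EE\|\Delta\|_F^2\le4k$. By Lemma~\ref{lem:mean}, the conditional mean of $\est$ does not depend on $\cD$. Apply Lemma~\ref{lem:even} to each pair $W_i,W_{i'}$ given $\cD$, and use $\|C\|\le\|C\|_F$. This gives
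\[
\Var(\est)=\EE\Var(\est\mid\cD)\le\frac v{k^2}\bigl(k+\EE\|\Delta\|_F^2\bigr)\le\frac{5v}k ,
\]
as claimed. \qed

\end{document}
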